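# Outlier-Robust Phase Retrieval by Filtering Once and Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

In outlier-robust phase retrieval, a unit vector $x\in\mathbb R^d$ must be recovered from Gaussian measurements $y_i=\langle a_i,x\rangle^2$ after an adversary has replaced a small constant fraction of the pairs $(a_i,y_i)$. The main theorem of *Outlier-Robust Phase Retrieval in Nearly-Linear Time* [1] asserts that accuracy $\Delta$ is attainable in nearly-linear time from $\widetilde O(d\log^2(1/\Delta))$ samples. Its proof calls a Ky Fan packing SDP solver and a fast robust mean estimator.

We give a short, elementary proof that needs neither. The sampling vectors are filtered once. After that, one matrix of clipped residuals approximates $xx^\top$ well enough to supply both the first estimate and every later improvement. The proof also lowers the sample size to $O(d)$, independent of $\Delta$.

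## 1 Introduction

Phase retrieval asks for a signal when only the magnitudes of linear measurements of it are available, as happens in optics and crystallography. For Gaussian measurements, the usual method is a spectral estimate followed by gradient descent [2]. One corrupted sample can ruin either stage. We study the following robust version, posed in [1].

**Problem 1.1 (Outlier-Robust Phase Retrieval).** A unit vector $x\in\mathbb R^d$ is unknown. Vectors $\bar a_1,\dots,\bar a_n$ are drawn independently from $\mathcal N(0,I)$. An adversary inspects all the pairs $(\bar a_i,\langle\bar a_i,x\rangle^2)$ and replaces at most $\epsilon n$ of them by arbitrary elements of $\mathbb R^d\times\mathbb R$. From the resulting pairs $(a_i,y_i)$ and a precision $\Delta$, find $z$ with
$$\operatorname{dist}(z):=\min\{\|z-x\|,\|z+x\|\}\le\Delta .$$

Existing solutions make each of the two stages robust separately, and each repair imports a substantial algorithm from robust statistics. This paper shows that one elementary preprocessing step is enough.

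### 1.1 Our Results and Contributions

**Theorem 1.2 (Main, Informal).** *If $\epsilon$ is below a universal constant, Problem 1.1 can be solved from $n=O(d)$ samples, in time $O(nd(\log^3n+\log(1/\Delta)))$, with probability at least $0.95$.*

The formal statement is Theorem 3.1. It implies [1, Theorem 3.1], which allows $\widetilde O(d\log^2(1/\Delta))$ samples, time $\widetilde O(nd\log(1/\Delta))$ and success probability $0.8$. Corollary 3.5 gives the running time $\widetilde O(nd)$ stated in [1, Theorem 1.4].

The main contribution is the proof. It uses no semidefinite programming, no robust mean estimation or robust PCA routine, no analysis of a loss landscape and no sample splitting. Its only outside ingredients are the textbook facts in Section 2. In particular, the filter and its running time are analyzed in full.

### 1.2 Our Approach and Techniques

For $a\sim\mathcal N(0,I)$, $y=\langle a,x\rangle^2$ and any unit vector $z$,
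$$zz^\top+\tfrac12\,\mathbb E\big[(y-\langle a,z\rangle^2)\,aa^\top\big]=xx^\top. \tag{1}$$
The residual $y-\langle a,z\rangle^2$ is typically of order $\operatorname{dist}(z)$. So it suffices to evaluate (1) with error a small constant times the scale of the residuals. The identity holds however far $z$ is from $\pm x$, so there is no basin of attraction to reach first.

**Step 1: Filtering.** Ignoring the $y_i$, we delete a small fraction of the samples so that the second-moment matrix of the remaining $a_i$ is at most $(1+O(\delta))I$, for a small constant $\delta$.

**Step 2: Clipping.** We evaluate (1) on the remaining samples, clipping the residuals at the current error scale. To analyze the result in a direction $w$, we split $\langle a_i,w\rangle^2$ into a bounded part and a nonnegative excess. A few outliers cannot move an average of bounded terms by much. The bounded parts already average to almost $1$, and Step 1 caps the total at about $1$, so the excess is negligible. This one subtraction handles both the outliers and the Gaussian tails.

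### 1.3 Related and Prior Works

**Robust Phase Retrieval.** Corruption of the $y_i$ alone is treated in, for example, [3]. Corruption of both $a_i$ and $y_i$ is treated in [1] and, with additive noise, by Buna and Rebeschini [4], Das and Batra [5], and Das, Chatterjee and Batra [6]. These four works combine a robust spectral initialization with robust gradient descent.

Das and Batra note a gap in the concentration argument of [1]: it needs an exponential moment of the fourth power of a Gaussian, which is infinite. They report that a later version claims a repair by truncation and filtering. We have not seen that version. No result of [1] is used here.

**Filtering.** Our filter is a streamlined form of known methods, and we claim no novelty for its guarantee. The trace-power potential is that of Diakonikolas, Kane, Kongsgaard, Li and Tian [7, Section 2.3]. It rests on a trace inequality of Jambulapati, Li and Tian [8] and is used for robust PCA in [9]. Random deletion in proportion to a score appears in Xu, Caramanis and Mannor [10].

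Filtering the covariates before running a classical robust estimator is the strategy of Pensia, Jog and Loh [11] for linear regression. Playing an upper bound on all second moments against a lower bound for the inliers is a standard stability argument [12], also used in [1].

**Low-Rank Iterations.** Iterating (1) is a form of singular value projection [13]. Versions for rank-one measurements were given by Soltani and Hegde [14] and, using the signs of the residuals, by Foucart and Subramanian [15]. Clipping residuals goes back to Huber [16], and truncation in phase retrieval appears in Chen and Candès [17]. What we add is Lemma 5.1: after one filtering pass, the clipped form of (1) is accurate at every point and every scale simultaneously.

### 1.4 Roadmap

Section 2 fixes notation. Section 3 derives the theorem from three lemmas. Section 4 analyzes the filter, Section 5 analyzes the iteration, and Section 6 concludes. Appendix A proves the concentration lemma.

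## 2 Preliminary and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The set $G\subseteq[n]$ indexes the untouched samples, and $B=[n]\setminus G$. For a function $F$ on $\mathbb R^d$, we write $\widehat{\mathbb E}F=\frac1n\sum_iF(\bar a_i)$ for its average over the original vectors, and $\mathbb EF$ for its mean under $\mathcal N(0,I)$. We assume $d\ge2$ and $\Delta<1$.

Throughout,
$$K=1200,\qquad\delta=K^{-2},\qquad\phi(s)=\max\{-K,\min\{s,K\}\}.$$
We have not optimized constants. Running times count real arithmetic operations, comparisons, and uniform or Gaussian random draws. The algorithm's random draws are independent of its input.

**Standard Facts** (see [18] for the first three).

- **(F1)** An $n\times d$ matrix $A$ of independent standard Gaussians satisfies $\Pr[\|A\|>\sqrt n+\sqrt d+s]\le e^{-s^2/2}$ for $s\ge0$.
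- **(F2)** (Hoeffding) The average of $n$ independent variables in $[-R,R]$ deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/(2R^2)}$.
- **(F3)** For $0<\eta\le1$, the unit ball of $\mathbb R^d$ contains an $\eta$-net of at most $(3/\eta)^d$ points.
- **(F4)** For $a\sim\mathcal N(0,I)$,
$$\mathbb E\,\langle a,u\rangle\langle a,v\rangle\langle a,w\rangle^2=\langle u,v\rangle\|w\|^2+2\langle u,w\rangle\langle v,w\rangle .$$
A standard Gaussian has sixth moment $15$. By Hölder's inequality, $\mathbb E\prod_{j=1}^6|\langle a,u_j\rangle|\le15$ whenever all $\|u_j\|\le1$.

## 3 Overview

**Theorem 3.1 (Main).** *There are universal constants $\epsilon_0,C>0$ such that, in Problem 1.1 with $\epsilon\le\epsilon_0$ and $n\ge Cd$, one can compute in time $O(nd(\log^3n+\log(1/\Delta)))$ a vector $z$ that satisfies $\operatorname{dist}(z)\le\Delta$ with probability at least $0.95$.*

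The first lemma lists everything we need from the original vectors.

**Lemma 3.2 (Clipped Moments).** *There is a universal constant $C$ such that, if $n\ge Cd$, the following holds with probability at least $0.99$. For every unit vector $w$ and all orthogonal $u,v$ in the unit ball,*
$$\widehat{\mathbb E}\,aa^\top\preceq(1+\delta)I, \tag{2}$$
$$\widehat{\mathbb E}\,\phi(\langle a,w\rangle^2)\ge1-16\delta, \tag{3}$$
$$\Big|\widehat{\mathbb E}\,\phi(\langle a,u\rangle\langle a,v\rangle)\,\phi(\langle a,w\rangle^2)-2\langle u,w\rangle\langle v,w\rangle\Big|\le31/K. \tag{4}$$

The other two lemmas concern fixed inputs, so their probabilities refer only to the algorithm's random draws.

**Lemma 3.3 (Filtering).** *Let $b_1,\dots,b_n\in\mathbb R^d$, with $n\ge d$, satisfy $\sum_{i\in G}b_ib_i^\top\preceq I$. Without knowing $G$, Algorithm 1 computes in time $O(nd\log^3n)$ a set $S\subseteq[n]$ such that, with probability at least $1-2\delta$,*
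$$n-|S|\le2|B|/\delta^2\qquad\text{and}\qquad\sum_{i\in S}b_ib_i^\top\preceq(1+6\delta)I .$$

**Lemma 3.4 (Recovery).** *Assume (2)–(4), and let $S\subseteq[n]$ satisfy*
$$|S\cap G|\ge(1-K^{-3})n\qquad\text{and}\qquad\frac1n\sum_{i\in S}a_ia_i^\top\preceq(1+8\delta)I. \tag{5}$$
*Then Algorithm 2 runs in time $O(nd\log(d/\Delta))$ and, with probability at least $0.98$, returns $z$ with $\operatorname{dist}(z)\le\Delta$.*

*Proof of Theorem 3.1.* Let $\epsilon_0=K^{-7}/3$. Fix original vectors satisfying (2)–(4), and any corruption of at most $\epsilon_0n$ pairs.

By (2), Lemma 3.3 applies to $b_i=a_i/\sqrt{(1+\delta)n}$. When the filter succeeds, at most $|B|+2K^4|B|\le K^{-3}n$ indices lie outside $S\cap G$. Since $(1+\delta)(1+6\delta)\le1+8\delta$, both parts of (5) hold, and Lemma 3.4 gives the required $z$. The total failure probability is at most $0.01+2\delta+0.02<0.05$. ∎

Surplus samples can simply be discarded.

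**Corollary 3.5.** *If $\epsilon\le\epsilon_0/10$ and $n\ge d\max\{C,\log(1/\Delta)\}$, then Problem 1.1 can be solved in time $O(nd\log^3d)$ with probability at least $0.85$.*

*Proof.* Keep a uniformly random set of $m=\lceil Cd\rceil$ indices. The original vectors with these indices are independent Gaussians. By Markov's inequality, more than $\epsilon_0m$ of the kept pairs are corrupted with probability at most $0.1$. Run the preceding proof on the kept pairs, with this additional failure event. The time is $O(n+d^2\log^3d+d^2\log(1/\Delta))=O(nd\log^3d)$. ∎

## 4 Filtering the Sampling Vectors

This section proves Lemma 3.3. Write $M_S=\sum_{i\in S}b_ib_i^\top$. A high power of $M_S$ emphasizes all of its large eigendirections at once. We score the points against a random sketch of that power, and delete points until the total score is nearly within the bound obeyed by the good points.

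> **Algorithm 1: Filter**
>
> **Input:** $b_1,\dots,b_n$.
>
> 1. Set $p=\lceil\delta^{-1}\ln(2d/\delta^2)\rceil$, $k=2/\delta^2$ and $T=\lceil\delta^{-1}(2p+1)\ln n\rceil$.
> 2. Set $S=\{i:\|b_i\|\le1\}$.
> 3. Repeat $T$ times:
>    - (a) Draw a $d\times k$ matrix $\Gamma$ with independent $\mathcal N(0,1/k)$ entries. Compute $V=M_S^{\,p}\,\Gamma$ and the scores $\tau_i=\|V^\top b_i\|^2$.
>    - (b) Keeping $V$ and the scores fixed, while $\sum_{i\in S}\tau_i>(1+\delta)\|V\|_F^2$, delete one $i\in S$ chosen with probability proportional to $\tau_i$.
> 4. Return $S$.

*Proof of Lemma 3.3.*

**Few points are deleted.** Since $M_G\preceq I$, Step 2 deletes only indices in $B$. In Step 3(b),
$$\sum_{i\in S\cap G}\tau_i\le\operatorname{tr}(V^\top M_GV)\le\|V\|_F^2 .$$
So, conditionally on the past, each deletion removes an index in $B$ with probability at least $1-\frac1{1+\delta}\ge\frac\delta2$. If $D$ is the total number of deletions, then
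$$|B|\ge\sum_{j\ge1}\Pr[\text{a $j$th deletion occurs and is in }B]\ge\frac\delta2\sum_{j\ge1}\Pr[D\ge j]=\frac\delta2\,\mathbb ED .$$
By Markov's inequality, $D\le2|B|/\delta^2$ with probability at least $1-\delta$.

**The norm becomes small.** Condition on the start of a round. Suppose the round changes $S$ to $S'$, and put $M=M_S$ and $N=M_{S'}$, so that $0\preceq N\preceq M$. If $f$ is a unit eigenvector of $N$ with eigenvalue $\lambda$, Jensen's inequality gives
$$f^\top M^{2p}f\ge(f^\top Mf)^{2p}\ge\lambda^{2p}.$$
Multiply by $\lambda$ and sum over an eigenbasis of $N$. With $\sigma_i=\|M^pb_i\|^2$, the stopping rule in Step 3(b) then yields
$$\operatorname{tr}N^{2p+1}\le\operatorname{tr}(M^{2p}N)=\sum_{i\in S'}\sigma_i\le(1+\delta)\|V\|_F^2+\sum_{i\in S}|\tau_i-\sigma_i| .$$

The right side does not involve $S'$, so its mean is easy to bound. We have $\mathbb E\|V\|_F^2=\operatorname{tr}M^{2p}$. Each $\tau_i$ is distributed as $\sigma_i\chi^2_k/k$, so $\mathbb E|\tau_i-\sigma_i|\le\sigma_i\sqrt{2/k}=\delta\sigma_i$. Since $\sum_{i\in S}\sigma_i=\operatorname{tr}M^{2p+1}$,
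$$\mathbb E\operatorname{tr}N^{2p+1}\le(1+\delta)\operatorname{tr}M^{2p}+\delta\operatorname{tr}M^{2p+1}.$$

Let $L=1+4\delta$, and note that $1+\delta\le(1-2\delta)L$. Thus $(1+\delta)\lambda^{2p}$ is at most $(1-2\delta)\lambda^{2p+1}$ when $\lambda\ge L$, and at most $L^{2p+1}$ when $0\le\lambda<L$. Applying this to the eigenvalues of $M$ gives
$$\mathbb E\operatorname{tr}N^{2p+1}\le(1-\delta)\operatorname{tr}M^{2p+1}+dL^{2p+1}. \tag{6}$$

After Step 2, $\operatorname{tr}M_S^{2p+1}\le(\operatorname{tr}M_S)^{2p+1}\le n^{2p+1}$. Iterating (6), the final set satisfies
$$\mathbb E\operatorname{tr}M_S^{2p+1}\le e^{-\delta T}n^{2p+1}+\frac d\delta L^{2p+1}\le\frac{2d}\delta L^{2p+1}.$$
By Markov's inequality and $(1+\delta)^2\ge e^\delta$,
$$\Pr\big[\|M_S\|>(1+\delta)L\big]\le\frac{2d}{\delta}e^{-\delta p}\le\delta .$$
Finally, $(1+\delta)L\le1+6\delta$.

**Running time.** Multiplying a vector by $M_S$ costs $O(nd)$ without forming the matrix, so Step 3(a) costs $O(pk\,nd)$. Store the scores at the leaves of a binary tree of partial sums. Each sampling and deletion then costs $O(\log n)$, and there are at most $n$ deletions overall. The total is $O(Tpk\,nd+n\log n)=O(nd\log^3n)$. ∎

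## 5 The Clipped Iteration

This section proves Lemma 3.4, whose hypotheses we assume throughout. For a unit vector $z$ and a scale $r>0$, the clipped empirical form of (1) is
$$Y(z,r)=zz^\top+\frac rn\sum_{i\in S}c_i\,a_ia_i^\top,\qquad\text{where}\quad c_i=\phi\!\left(\frac{y_i-\langle a_i,z\rangle^2}{2r}\right).$$

> **Algorithm 2: Clipped Iteration**
>
> **Input:** the pairs $(a_i,y_i)$, the set $S$, and the precision $\Delta$.
>
> 1. Let $z$ be any unit vector, and set $r=2$.
> 2. Draw $g\sim\mathcal N(0,I)$. With $q=\lceil\log_9(1000\sqrt d)\rceil$, set $w=Y(z,r)^qg\,/\,\|Y(z,r)^qg\|$.
> 3. While $r>\Delta$: set $z\leftarrow Y(z,r)w\,/\,\|Y(z,r)w\|$, and then $r\leftarrow r/2$.
> 4. Return $z$.

If a denominator vanishes, the algorithm stops and reports failure. The next lemma governs both Step 2 and Step 3. It holds for all $z$ and $r$ at once, which is why the same samples can be reused.

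**Lemma 5.1.** *For every $r>0$ and every unit vector $z$ with $\operatorname{dist}(z)\le r$,*
$$\|Y(z,r)-xx^\top\|\le r/20 .$$

*Proof.* Replacing $x$ by $-x$ if necessary, assume $\|x-z\|\le r$. Put $u=(x-z)/r$ and $v=(x+z)/2$. These vectors lie in the unit ball, and they are orthogonal because $\|x\|=\|z\|$. For every $a\in\mathbb R^d$,
$$\langle a,x\rangle^2-\langle a,z\rangle^2=2r\langle a,u\rangle\langle a,v\rangle. \tag{7}$$

Let $w$ be any unit vector. Set $t_i=\langle a_i,w\rangle^2$ for $i\in S$, and $t_i=0$ otherwise. By (7) with $a=w$,
$$\frac{w^\top(Y(z,r)-xx^\top)w}{r}=\underbrace{\frac1n\sum_{i=1}^nc_i\,\phi(t_i)-2\langle u,w\rangle\langle v,w\rangle}_{\text{bounded part}}\;+\;\underbrace{\frac1n\sum_{i=1}^nc_i\,\big(t_i-\phi(t_i)\big)}_{\text{excess}} .$$
For $i\in S\cap G$ we have $t_i=\langle\bar a_i,w\rangle^2$ and, by (7), $c_i=\phi(\langle\bar a_i,u\rangle\langle\bar a_i,v\rangle)$. By (5), there are at most $n/K^3$ other indices.

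**Bounded part.** The average here differs from the one in (4) in at most $n/K^3$ terms, each by at most $2K^2$. So the bounded part has absolute value at most $31/K+2/K$.

**Excess.** In the same way, (3) gives $\frac1n\sum_i\phi(t_i)\ge1-16\delta-K\cdot K^{-3}=1-17\delta$. By (5), $\frac1n\sum_it_i\le1+8\delta$. Since $t_i-\phi(t_i)\ge0$ and $|c_i|\le K$, the excess has absolute value at most $K\cdot25\delta=25/K$.

The two bounds add up to $58/K<1/20$. The matrix is symmetric and $w$ was arbitrary, so the claim follows. ∎

*Proof of Lemma 3.4.* Initially $\operatorname{dist}(z)\le2=r$. By Lemma 5.1, the matrix $Y$ in Step 2 satisfies $\|Y-xx^\top\|\le0.1$. By Weyl's inequality, it has a unit eigenvector $h$ with eigenvalue at least $0.9$, and its other eigenvalues lie in $[-0.1,0.1]$.

With probability at least $0.98$, we have both $|\langle g,h\rangle|\ge0.01$ and $\|g\|\le10\sqrt d$. Since $9^q\ge1000\sqrt d$, the component of $Y^qg$ along $h$ is then nonzero and at least as long as the orthogonal component. Hence $|\langle w,h\rangle|\ge1/\sqrt2$, and
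$$|\langle x,w\rangle|=\|xx^\top w\|\ge\|Yw\|-0.1\ge\frac{0.9}{\sqrt2}-0.1>\frac12 .$$

On this event, Step 3 preserves the invariant $\operatorname{dist}(z)\le r$. Indeed, let $\xi=Y(z,r)w$ and $\zeta=\langle x,w\rangle x$. Lemma 5.1 gives $\|\xi-\zeta\|\le r/20<\|\zeta\|$, so $\xi\ne0$. Since $\zeta/\|\zeta\|=\pm x$,
$$\operatorname{dist}\!\left(\frac\xi{\|\xi\|}\right)\le\left\|\frac\xi{\|\xi\|}-\frac\zeta{\|\zeta\|}\right\|\le\frac{2\|\xi-\zeta\|}{\|\zeta\|}\le\frac r5\le\frac r2 .$$
At termination, therefore, $\operatorname{dist}(z)\le r\le\Delta$.

Computing the $c_i$ and multiplying a vector by $Y(z,r)$ costs $O(nd)$. The algorithm does this $O(\log d+\log(1/\Delta))$ times. ∎

## 6 Conclusions and Future Directions

One filtering pass and one estimate for clipped residuals solve Problem 1.1 in nearly-linear time from $O(d)$ samples. Conditions (2)–(4) do not mention $x$, so the guarantee holds even if $x$ is chosen after the sampling vectors are drawn.

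As in [1], the measurements are noiseless, $\|x\|=1$, and the corruption fraction is a sufficiently small universal constant. The constants in this proof are far too conservative for practical use. It would be useful to find out how much corruption the method really tolerates, and whether it can match the guarantees of [4–6] for heavy-tailed noise.

## A Omitted Proof in Section 3

*Proof of Lemma 3.2.*

**Second moments.** Take $C\ge36/\delta^2$ and apply (F1) with $s=\delta\sqrt n/6$. Except with probability $e^{-\delta^2n/72}$, we get $\|\widehat{\mathbb E}\,aa^\top\|\le(1+\delta/3)^2\le1+\delta$. This is (2).

**Uniform concentration.** For $u,v,w$ in the unit ball, define the functions of $a$
$$s=\langle a,u\rangle\langle a,v\rangle,\qquad t=\langle a,w\rangle^2,\qquad F_1=\phi(t),\qquad F_2=\phi(s)\phi(t).$$
Both $F_1$ and $F_2$ are bounded by $K^2$ in absolute value. Take a net as in (F3), with $\eta=\delta/(32K)$. By (F2), we have $|\widehat{\mathbb E}F_j-\mathbb EF_j|\le\delta/2$ for $j=1,2$ and all triples $(u,v,w)$ from the net, except with probability
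$$4(3/\eta)^{3d}\,e^{-n\delta^2/(8K^4)}.$$
For a large enough universal $C$, the two failure probabilities sum to at most $0.01$. Assume neither failure occurs.

Under both $\widehat{\mathbb E}$ and $\mathbb E$, the second-moment matrix of $a$ is at most $2I$. Replace $u,v,w$ by nearest net points $u',v',w'$, and let $s',t'$ be the corresponding functions. Then
$$s-s'=\langle a,u-u'\rangle\langle a,v\rangle+\langle a,u'\rangle\langle a,v-v'\rangle .$$
By Cauchy–Schwarz, either mean of $|s-s'|$ is at most $4\eta$, and the same holds for $|t-t'|$. Since $\phi$ is $1$-Lipschitz and bounded by $K$, either mean of $F_j$ changes by at most $8K\eta=\delta/4$. Consequently, for all $u,v,w$ in the unit ball,
$$|\widehat{\mathbb E}F_j-\mathbb EF_j|\le\delta\qquad(j=1,2). \tag{8}$$

**Bias from clipping.** Now let $\|w\|=1$ and $u\perp v$. Then $\mathbb Et=1$, and (F4) gives $\mathbb E\,st=2\langle u,w\rangle\langle v,w\rangle$. Clipping changes only numbers whose absolute value exceeds $K$, so
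$$0\le t-\phi(t)\le\frac{t^3}{K^2},\qquad|st-\phi(s)\phi(t)|\le|s-\phi(s)|\,t+|s|\,(t-\phi(t))\le\frac{s^2t+|s|t^2}{K}.$$
Each of $t^3$, $s^2t$ and $|s|t^2$ has mean at most $15$ by (F4). Therefore
$$\mathbb EF_1\ge1-15\delta\qquad\text{and}\qquad\big|\mathbb EF_2-2\langle u,w\rangle\langle v,w\rangle\big|\le30/K .$$
Together with (8), these give (3) and (4). ∎
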